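# The Backward Stability of the BFGS Algorithm on Convex Functions

Claude

*Autonomous unpublished manuscript*

This paper analyses the effect of rounding errors on the BFGS algorithm when it is applied, with Wolfe line searches, to a twice continuously differentiable convex function with bounded level sets. If the errors are small enough, the computed iterates lie close to those that the exact algorithm produces, from the same starting data and with the same step lengths, for a neighbouring function. The errors are magnified by at most a polynomial in the dimension, the number of iterations, the reciprocal of the stopping tolerance and certain bounds on the data. The same holds for every algorithm between BFGS and DFP if the line searches are almost exact. With Wolfe line searches, however, each of the other constant-parameter algorithms in this range can generate exponentially ill-conditioned matrices.

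## 1. Introduction

We consider the minimization of a function $F(x)$ of $n$ variables, with gradient $f(x)$, by the double-rank algorithms studied by Broyden (1970). The $i$th iteration takes the step

$$s_i=x_{i+1}-x_i=-t_iH_if_i,\qquad t_i>0, \tag{1.1}$$

where $H_i$ is symmetric and positive definite. When only one iteration is under discussion we drop the subscript $i$ and write $+$ for $i+1$. With

$$y=f_+-f,\qquad a=s^Ty,\qquad b=-s^Tf,$$

the new matrix is

$$H_+=U(H,s,y)=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{a}+\theta\,(y^THy)\,vv^T,\qquad v=\frac sa-\frac{Hy}{y^THy}. \tag{1.2}$$

We assume throughout that $0\le\theta\le1$. It is standard (see Fletcher, 1987; Byrd, Nocedal & Yuan, 1987) that $H_+$ is positive definite if $a>0$, and that $G=H^{-1}$ then satisfies

$$G_+=G-\frac{Gss^TG}{s^TGs}+\frac{yy^T}{a}+\phi\,(s^TGs)\,ww^T,\qquad w=\frac ya-\frac{Gs}{s^TGs}, \tag{1.3}$$

$$\frac{\det G_+}{\det G}=(1-\phi)\frac{a}{s^TGs}+\phi\,\frac{y^THy}{a}. \tag{1.4}$$

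Here $\phi$ decreases from 1 to 0 as $\theta$ increases from 0 to 1. The DFP algorithm has $\phi=1$, and Broyden's new algorithm, now called BFGS, has $\phi=0$. We call a line search *exact* if $a=b$, that is if $f_+^Ts=0$. More usually one requires only the Wolfe conditions

$$F_+\le F-c_1b,\qquad a\ge(1-c_2)b,\qquad 0<c_1<c_2<1. \tag{1.5}$$

Broyden's case for his algorithm was largely one of numerical stability. He argued that the DFP matrices tend to singularity, and he bounded the relative error in one search direction by the condition number of $H$ times the relative error in the gradient. This leaves two questions. How large can the condition number become, and what is the combined effect of the errors of many iterations? They are sharpened by the theorem of Dixon (1972) that, with exact arithmetic and exact line searches, all the algorithms (1.2) generate the same points.

In exact arithmetic much is known. Powell (1976) proved that BFGS with conditions (1.5) minimizes smooth convex functions with bounded level sets, and Byrd, Nocedal & Yuan (1987) extended this to constant $\phi<1$. Explicit rates for BFGS are due to Rodomanov (2024), Jin, Jiang & Mokhtari (2024) and Ding *et al.* (2026). The DFP algorithm can be very slow (Powell, 1986) and can fail to converge (Liu *et al.*, 2026). The global convergence proofs show that enough of the iterations make good progress, but they give no useful bound on $H_i$ for a general convex function.

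Less is known about errors. Bard (1968) described how rounding can make $H$ singular. Gill & Murray (1972) and Fletcher & Powell (1974) developed factorized updates that preserve definiteness, and Dennis & Walker (1984) studied inaccuracy near a solution. Xie, Byrd & Nocedal (2020) treated errors in $F$ and $f$ globally, for uniformly convex functions, with a modified algorithm and exact linear algebra. The model for our main theorem is the backward error analysis of conjugate gradients by Greenbaum (1989), which concerns quadratic functions.

In this paper we show that the local errors of any algorithm (1.2) can be absorbed into a slowly changing system of co-ordinates, so that to first order they merely add (Theorem 1). We then prove that on convex functions the condition numbers of the BFGS matrices grow at most polynomially (Theorem 2). Together these results show that a computed BFGS run on a convex function is close to an exact run on a neighbouring function, the number of digits required being only logarithmic (Theorem 3). We conclude by showing that the polynomial bound is false for every constant $\phi>0$ when $c_1<\frac12$ (Theorem 4).

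## 2. Invariance and Conditioning

Norms are Euclidean or spectral, and $k(H)=\|H\|\|H^{-1}\|$. For positive definite $X$ and $Y$ we write $\operatorname{dist}(X,Y)$ for the least $\delta$ such that $e^{-\delta}X\preceq Y\preceq e^{\delta}X$.

It is convenient at first to dispense with the function. A *run of $m$ steps* consists of vectors $f_0,\dots,f_m$, all but the last of which must be non-zero, positive definite matrices $H_i$ and $H_i'$, and numbers $t_i>0$ and $\theta_i$, such that

$$s_i=-t_iH_i'f_i,\qquad a_i>0,\qquad H_{i+1}=U(H_i',s_i,y_i),\qquad 0\le i<m. \tag{2.1}$$

Its *local errors* are $\delta_i=\operatorname{dist}(H_i,H_i')$, and it is an *exact run* if they all vanish.

For non-singular $T$ and $\lambda>0$ we denote by $(T,\lambda)$ the transformation

$$s\mapsto Ts,\qquad f\mapsto\lambda T^{-T}f,\qquad H\mapsto\lambda^{-1}THT^T. \tag{2.2}$$

Substitution shows that it preserves equations (1.1) and (1.2), with $t$ and $\theta$ unchanged, and that it multiplies $a$ and $b$ by $\lambda$. We first show that a small change in $H$ can be produced by such a transformation without disturbing $f$.

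LEMMA 1. *If $f\ne0$ and $\operatorname{dist}(H,H')=\delta\le1$, there is a transformation $(S,\nu)$ that fixes $f$ and carries $H'$ to $H$, with $|\log\nu|\le\delta$ and $\|S-I\|\le4\delta\,k(H')^{1/2}$.*

*Proof.* Put $B=(H')^{1/2}$, $X=(B^{-1}HB^{-1})^{1/2}$, $z=Bf$ and $\nu^{1/2}=\|Xz\|/\|z\|$. Let $O$ be the plane rotation for which $Oz=\nu^{-1/2}Xz$, and let

$$S=\nu^{1/2}BXOB^{-1}.$$

Then $SH'S^T=\nu H$ and $S^Tf=\nu f$, as required. The number $\nu^{1/2}$ and the eigenvalues of $X$ lie between $e^{-\delta/2}$ and $e^{\delta/2}$. Hence $\|\nu^{1/2}X-I\|$ and $\|O-I\|=\|Oz-z\|/\|z\|$ are both at most $e^\delta-1\le2\delta$. Thus $\|\nu^{1/2}XO-I\|\le4\delta$, and the lemma follows. ∎

THEOREM 1. *Suppose that a run has local errors $\delta_i\le1$, and let*

$$\Delta=4\sum_{i<m}\delta_i\,k(H_i')^{1/2}. \tag{2.3}$$

*Then there is an exact run, denoted by tildes, with the same $f_0$, $H_0$, $t_i$ and $\theta_i$, and with the following property. For each $i<m$ some transformation $(T_i,\lambda_i)$ carries*

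$$f_i,\ H_i',\ s_i,\ f_{i+1},\ H_{i+1}\quad\text{to}\quad\tilde f_i,\ \tilde H_i,\ \tilde s_i,\ \tilde f_{i+1},\ \tilde H_{i+1},$$

*and both $\|T_i-I\|$ and $|\lambda_i-1|$ are at most $e^\Delta-1$.*

*Proof.* Let $(S_i,\nu_i)$ be given by Lemma 1 for $f_i$, $H_i$ and $H_i'$. Put $T_i=S_0\cdots S_i$ and $\lambda_i=\nu_0\cdots\nu_i$, with $T_{-1}=I$ and $\lambda_{-1}=1$. Define $\tilde f_i$ and $\tilde H_i$ to be the images of $f_i$ and $H_i$ under $(T_{i-1},\lambda_{i-1})$, and put $\tilde s_i=T_is_i$.

By the choice of $(S_i,\nu_i)$, the quantities $\tilde f_i$ and $\tilde H_i$ are also the images of $f_i$ and $H_i'$ under $(T_i,\lambda_i)$. Applying this transformation to equations (2.1) therefore gives an exact iteration. Finally $\|T_i-I\|\le\prod_{j\le i}(1+\|S_j-I\|)-1\le e^\Delta-1$, and $|\log\lambda_i|\le\Delta$. ∎

The condition numbers in equation (2.3) play the part of the growth factor in Gaussian elimination (Wilkinson, 1961), and we now bound them. For an exact run put

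$$\rho=f^THf,\qquad d=-Hf/\rho=s/b,\qquad W=H-\rho\,dd^T.$$

Then $f^Td=-1$ and $W=(I+df^T)H(I+fd^T)$, so that $W$ is positive semi-definite and $Wf=0$. Related quantities were used for exact line searches by Pu & Yu (1990) and Powell (2000). For BFGS, equation (1.3) reads

$$G_++ff^T/\rho=G+yy^T/a. \tag{2.4}$$

This familiar identity has a companion that holds whatever the step length.

LEMMA 2. *For an exact BFGS iteration with $f_+\neq0$,*

$$W_++\rho_+(d_+-d)(d_+-d)^T=W+a\,dd^T. \tag{2.5}$$

*Proof.* With $V=I-sy^T/a$ the update is

$$H_+=VHV^T+ss^T/a. \tag{2.6}$$

Let $Y=I+df_+^T$. Since $s=bd$ and $f_+^Ts=a-b$, we have $Ys=ad$, and hence $YV=I+df^T$. Thus $YH_+Y^T=W+a\,dd^T$. On the other hand $H_+=W_++\rho_+d_+d_+^T$, where $YW_+=W_+$ and $Yd_+=d_+-d$. ∎

We also need two consequences of convexity. If $0\preceq\nabla^2F\preceq LI$ on the segment from $x$ to $x+s$, then

$$\|y\|^2\le La,\qquad -b+\frac{a^2}{2L\|s\|^2}\le F_+-F\le a-b-\frac{a^2}{2L\|s\|^2}. \tag{2.7}$$

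The first holds because $y$ is the mean Hessian times $s$. For the second, the derivative of $F(x+\tau s)$ rises from $-b$ to $a-b$ at a rate not exceeding $L\|s\|^2$, and we integrate the two extreme cases.

THEOREM 2. *Let $0<c\le1$ and $0<\varepsilon\le LR$. Suppose that an exact run of $m$ steps has $\|f_i\|\le LR$ for $i\le m$, and that for $i<m$*

$$\|f_i\|\ge\varepsilon,\quad\|s_i\|\le R,\quad a_i\ge cb_i,\quad\|y_i\|^2\le La_i,\quad a_i^2\le2L\|s_i\|^2b_i. \tag{2.8}$$

*Suppose also that either every update is BFGS or every line search is exact. Put*

$$P=m+\operatorname{Tr}(LH_0)+\operatorname{Tr}\big((LH_0)^{-1}\big),\qquad Z=PLR/\varepsilon.$$

*Then for $i\le m$*

$$\|H_i^{-1}\|\le2LZ^2,\qquad\|H_i\|\le34Z^{11}/(cL). \tag{2.9}$$

*Proof.* By a transformation (2.2) we may take $L=R=1$. There are two cases.

(1) *Every update is BFGS.* Taking traces in equation (2.4) and summing gives

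$$\|G_i\|\le P,\qquad\sum_{i<m}1/\rho_i\le P/\varepsilon^2. \tag{2.10}$$

Let $D=\max(1,\|d_0\|,\dots,\|d_{m-1}\|)$. Since $b=\|s\|/\|d\|$, the last inequality of (2.8) gives $a_i\|d_i\|^2\le\sqrt2\,D^{3/2}$. Put $d_{-1}=0$. Taking traces in equation (2.5) and summing, we obtain for $j<m$

$$\operatorname{Tr}W_j+\sum_{i\le j}\rho_i\|d_i-d_{i-1}\|^2=\operatorname{Tr}H_0+\sum_{i<j}a_i\|d_i\|^2\le\sqrt2\,PD^{3/2}. \tag{2.11}$$

The weights in (2.10) and (2.11) are reciprocal, so Cauchy's inequality gives

$$\|d_j\|^2\le\Big(\sum_{i\le j}\|d_i-d_{i-1}\|\Big)^2\le\sqrt2\,Z^2D^{3/2}.$$

Hence $D\le2Z^4$, and then $\operatorname{Tr}W_j\le4PZ^6$ by (2.11).

Since $Vd=0$, we may replace $H$ by $W$ in equation (2.6). Moreover $\|V\|\le2\|s\|\|y\|/a$, so that $\|V\|^2\le4\|s\|^2/a$, and $\|s\|^2/a\le\|s\|\|d\|/c\le D/c$. Therefore

$$\|H_{j+1}\|\le(16PZ^6+1)\,2Z^4/c\le34Z^{11}/c.$$

(2) *Every line search is exact.* Here we follow Dixon's argument. As $a=b$, equation (1.3) becomes

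$$G_+=G-ff^T/\rho+yy^T/a+\phi f_+f_+^T/\rho.$$

Suppose that $G=G^*+\gamma ff^T$ with $G^*$ positive definite and $\gamma\ge0$, as is true initially with $\gamma=0$. Then $G$ and $G^*$ give the same search direction, and $1/\rho=1/\rho^*+\gamma$. It follows that $G_+=G_+^*+\gamma_+f_+f_+^T$, where $G_+^*$ is the BFGS update of $G^*$ and

$$0\le\gamma_+=\phi/\rho\le\gamma+1/\rho^*.$$

The starred matrices thus form an exact BFGS run with the same $f_i$ and $s_i$, to which case (1) applies. Hence $H_i\preceq H_i^*$, and (2.10) gives $\|G_i\|\le P+P/\varepsilon^2\le2Z^2$. ∎

*Corollary.* Let $F$ be convex and twice continuously differentiable, let its initial level set have diameter at most $R$, and let $\|\nabla^2F\|\le L$ on that set. If exact BFGS with conditions (1.5) takes $m\ge1$ steps from points where $\|f_i\|\ge\varepsilon$, then $k(H_m)\le68Z^{13}/(1-c_2)$.

*Proof.* The level set contains a minimizer, so $\|f\|\le LR$ there. Inequalities (2.8) follow from (1.5) and (2.7). ∎

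## 3. The Computed Algorithm

We use the standard model of floating-point arithmetic, in which each operation has a relative error of at most $u$, and overflow and underflow are excluded. At a stored point $\hat x_i$ the computed function value and gradient satisfy

$$|\hat F_i-F(\hat x_i)|\le\eta,\qquad\|\hat f_i-f(\hat x_i)\|\le\eta. \tag{3.1}$$

The algorithm starts from $\hat x_0=x_0$ and $\hat H_0=H_0$, and stops when $\|\hat f_i\|<\varepsilon$. Otherwise it forms

$$s_i=\mathrm{fl}\big(-t_i\,\mathrm{fl}(\hat H_i\hat f_i)\big),\qquad\hat x_{i+1}=\mathrm{fl}(\hat x_i+s_i). \tag{3.2}$$

It then obtains the symmetric matrix $\hat H_{i+1}$ by evaluating one triangle of formula (1.2) from $\hat H_i$, $s_i$ and $\mathrm{fl}(\hat f_{i+1}-\hat f_i)$. The usual expanded form of the BFGS update may be used instead. No update is skipped or safeguarded. We consider two kinds of computation.

**(W)** Every update is BFGS, and the stored quantities $\hat F_i$, $\hat f_i$ and $s_i$ satisfy conditions (1.5).

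**(E)** The $\theta_i\in[0,1]$ are arbitrary, $\hat F_{i+1}\le\hat F_i$, and $|\hat f_{i+1}^Ts_i|\le\eta\|s_i\|$.

Throughout this section $F$ is convex and twice continuously differentiable, the set $\Omega=\{x:F(x)\le F(x_0)+2\eta\}$ has diameter at most $R$, and $\|\nabla^2F\|\le L$ on $\Omega$. We write $\omega=u+\eta$, and we let $M\ge2$ be an upper bound for

$$n,\quad L,\quad R,\quad\|x_0\|,\quad\|H_0\|,\quad\|H_0^{-1}\|,\quad1/\varepsilon \tag{3.3}$$

and, in case (W), for $1/c_1$ and $1/(1-c_2)$.

In case (W) put $g_i=\hat f_i$ and $c=1-c_2$. In case (E) put $g_0=\hat f_0$ and $c=1$, and let $g_{i+1}$ be the component of $\hat f_{i+1}$ orthogonal to $s_i$. We now define $y$, $a$ and $b$ using $g$ in place of $f$. In both cases $\|g_i-f(\hat x_i)\|\le2\eta$ and $a\ge cb$, and in case (E) we have $a=b$.

LEMMA 3. *There is an absolute constant $\beta$ with the following property. Let $K\ge M$ and $\omega\le K^{-\beta}$. Suppose that an iteration begins with $\hat F\le\hat F_0$ and $\|\hat f\|\ge\varepsilon$, and with the eigenvalues of $\hat H$ in $[1/K,K]$. Then*

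(a) *$s=-tH'g$ for some $H'$ with $\operatorname{dist}(H',\hat H)\le K^{\beta}\omega$;*

(b) *$\|g\|\ge\varepsilon/2$, both $\|g\|$ and $\|g_+\|$ are at most $2LR$, and*

$$\|s\|\le2R,\qquad a>0,\qquad\|y\|^2\le2La,\qquad a^2\le4L\|s\|^2b;$$

(c) *$\hat F_+\le\hat F$, and $F(\hat x)-F(\hat x_+)$ is at least $K^{-\beta}$ and, in case* (W), *at least $c_1b/2$;*

(d) *$\hat H_+$ is defined and positive definite, and $\operatorname{dist}(\hat H_+,U(H',s,y))\le K^{\beta}\omega$.*

*Proof.* Call a number *moderate* if it lies between $K^{-C}$ and $K^C$, and call a quantity *negligible* if its norm is at most $K^C\omega$, where $C$ stands for absolute constants. Only finitely many such quantities occur below. We choose $\beta$ last, so large that every negligible one is a small fraction of every moderate one.

By (3.1), $\hat x\in\Omega$. Since $\|f\|\le LR$ on $\Omega$, we have $\varepsilon\le LR+\eta$. Hence $L$, $R$ and $\|g\|$ are moderate, and $\|g\|$ obeys the bounds in (b). By (3.2) the vector $r=-s/t-\hat Hg$ is negligible. Statement (a) therefore holds with

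$$H'=\hat H+\frac{rg^T+gr^T}{\|g\|^2}-\frac{(r^Tg)\,gg^T}{\|g\|^4}.$$

It follows that $b/\|s\|=g^TH'g/\|H'g\|$ is moderate. In particular $b>0$, so in both cases $\hat F_+\le\hat F$. Thus $\hat x_+\in\Omega$ and $\|g_+\|\le2LR$.

The true differences $\bar s=\hat x_+-\hat x$ and $\bar y=f(\hat x_+)-f(\hat x)$ differ negligibly from $s$ and $y$. Now $\|y\|\ge cb/\|s\|$ and $\|\bar y\|/L\le\|\bar s\|\le R$. Hence $\|y\|$, $\|s\|$, $a$ and $b$ are all moderate.

We apply inequalities (2.7) to the true step $\bar s$, whose values of $a$ and $b$ differ negligibly from ours. As $F(\hat x_+)-F(\hat x)\le2\eta$, this gives the rest of (b). The bounds in (c) follow from (1.5) in case (W), and from the last inequality of (2.7) in case (E).

Formula (1.2) consists of a fixed number of scalar, vector and matrix operations on quantities of norm at most $K^C$. Its only divisors, $a$ and $y^TH'y$, are moderate. Each operation therefore commits an error of at most $K^Cu$ and magnifies earlier errors by at most $K^C$, so $\hat H_+-U(H',s,y)$ is negligible. By equation (1.3) the inverse of $U(H',s,y)$ has norm at most $K^C$, and (d) follows. ∎

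THEOREM 3. *There is an absolute constant $C$ such that the following holds for any computation of type* (W) *or* (E) *consisting of $m\le M$ iterations, provided that $\omega\le M^{-C}$.*

(a) *The eigenvalues of $\hat H_0,\dots,\hat H_m$ lie in $[M^{-C},M^C]$.*

(b) *There is an infinitely differentiable function $\Phi$ such that the exact algorithm, applied to $F+\Phi$ from $x_0$ and $H_0$ with the same $t_i$ and $\theta_i$, produces points, gradients and matrices satisfying*

$$\|\tilde x_i-\hat x_i\|+\|\tilde f_i-\hat f_i\|+\|\tilde H_i-\hat H_i\|\le M^C\omega,\qquad i\le m. \tag{3.4}$$

*For each $j\ge0$ the $j$th derivative of $\Phi$ has norm at most $C_jM^{C(j+1)}\omega$ everywhere, where $C_j$ depends only on $j$.*

(c) *In case* (W) *the steps of this exact run satisfy conditions* (1.5) *for $F+\Phi$, with the same $c_1$ and $c_2$. In case* (E) *its line searches are exact, and its points are also those of an exact BFGS run.*

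*Proof.* We may assume that $m\ge1$, so that $LR\ge\varepsilon/2$. Consider the bounds (2.9) with $4L$, $4R$ and $\varepsilon/4$ in place of $L$, $R$ and $\varepsilon$. Each is at most a fixed power of $M$. Choose an absolute constant $\alpha\ge1$ such that they are at most $K/4$, where $K=M^{\alpha}$. This value of $K$ is fixed before the induction begins. We then take $C$ so large that Lemma 3 applies and $16MK^{\beta+1}\omega\le1/100$.

Suppose that for all $i<l$, where $l\le m$, the eigenvalues of $\hat H_i$ lie in $[1/K,K]$ and $\hat F_i\le\hat F_0$. This is true for $l=1$. By Lemma 3, the vectors $g_i$ and the matrices $H_i'$ and $H_{i+1}=U(H_i',s_i,y_i)$ form a run of $l$ steps, with $\delta_i\le2K^{\beta}\omega$ and $k(H_i')^{1/2}\le2K$. Theorem 1 supplies an exact run with

$$\Delta\le16MK^{\beta+1}\omega\le1/100.$$

The transformations $(T_i,\lambda_i)$ preserve $a_i/b_i$, and they alter $a_i$, $b_i$ and all vector norms by less than three per cent. By Lemma 3(b) the exact run therefore satisfies the hypotheses of Theorem 2 with $4L$, $4R$ and $\varepsilon/4$. The eigenvalues of $\tilde H_l$ thus lie in $[4/K,K/4]$. Those of $H_l$ then lie in $[2/K,K/2]$, and by Lemma 3(d) those of $\hat H_l$ lie in $[1/K,K]$. Also $\hat F_l\le\hat F_0$. This completes the induction and proves (a).

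Now take $l=m$, and define

$$\tilde x_i=x_0+\sum_{j<i}\tilde s_j,\qquad\tilde F_i=\hat F_0+\sum_{j<i}\lambda_j(\hat F_{j+1}-\hat F_j).$$

Since $\Delta$ is negligible and $m\le M$, the differences in (3.4) are negligible, and so is $\tilde F_i-\hat F_i$.

Put $r=K^{-\beta}/(LR)$. By Lemma 3(c) and the bound $\|f\|\le LR$, the points $\hat x_i$ are at least $r$ apart, and for $i\ge1$ the ball of radius $r$ about $\hat x_i$ lies in $\Omega$. If $C$ is large enough, the $\tilde x_i$ therefore lie in $\Omega$ and are at least $r/2$ apart. It follows that $\tilde F_i-F(\tilde x_i)$ and $\tilde f_i-f(\tilde x_i)$ are negligible. Fix a smooth function $\chi$ that equals 1 near zero and vanishes on $[1,\infty)$, and set

$$\Phi(x)=\sum_{i\le m}\chi\!\left(\frac{16\|x-\tilde x_i\|^2}{r^2}\right)\Big[\tilde F_i-F(\tilde x_i)+\big(\tilde f_i-f(\tilde x_i)\big)^T(x-\tilde x_i)\Big].$$

At most one term is non-zero at any point, and $r$ is moderate, so the derivatives have the stated bounds. The function $F+\Phi$ has value $\tilde F_i$ and gradient $\tilde f_i$ at $\tilde x_i$, which proves (b).

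In passing to the exact run, $a_i$, $b_i$ and $\hat F_{i+1}-\hat F_i$ are all multiplied by $\lambda_i$. This preserves conditions (1.5) and the equation $a_i=b_i$. The last assertion of (c) was established in case (2) of Theorem 2. ∎

*Corollary 1.* Suppose in addition that $\mu I\preceq\nabla^2F\preceq LI$ everywhere and that $\nabla^2F$ has Lipschitz constant $\Lambda$, where $1/\mu$ and $1/\Lambda$ are at most $M$. Then, for a larger absolute constant $C$, the function $F+\Phi$ has the same properties with constants $\mu/2$, $2L$ and $2\Lambda$.

*Proof.* Use the bounds on the second and third derivatives of $\Phi$. ∎

Every bound on the errors of exact BFGS that holds throughout this class of functions thus passes to the computed iterates, to within the discrepancy (3.4). For a function that is merely convex, $F+\Phi$ need not be convex, but the usual rate still follows.

*Corollary 2.* In case (W) of Theorem 3, let $P_0=\operatorname{Tr}(4LH_0)+\operatorname{Tr}((4LH_0)^{-1})$. If $m\ge P_0$ then, for an absolute constant $C'$,

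$$F(\hat x_m)-\min F\le\frac{C'LR^2}{c_1(1-c_2)\,m},\qquad m\le\frac{C'(LR/\varepsilon)^2}{c_1(1-c_2)}. \tag{3.5}$$

*Proof.* We use the potential of Byrd & Nocedal (1989), in the manner of Ding *et al.* (2026). For the exact run, omitting tildes, put $\psi=\operatorname{Tr}(G/4L)-\log\det(G/4L)$. Then $\psi>0$ and $\psi_0\le P_0$. Equations (1.4) and (2.4), with $s^TGs=b^2/\rho$ and the inequality $1-z\le-\log z$, give

$$\psi_+-\psi\le1-\frac{\|f\|^2}{4L\rho}-\log\frac{a\rho}{b^2}\le\log\frac{4Lb}{c\|f\|^2}.$$

Summing and using the inequality of the means, we obtain

$$\sum_{i<m}\tilde b_i/\|\tilde f_i\|^2\ge cm/(4eL). \tag{3.6}$$

Let $E_i=F(\hat x_i)-\min F$. By Lemma 3(c), $E_i-E_{i+1}\ge c_1\tilde b_i/4$, and by convexity $E_i\le2R\|\tilde f_i\|$ for $i<m$. Hence, unless $E_m=0$,

$$\frac1{E_{i+1}}-\frac1{E_i}\ge\frac{c_1\tilde b_i}{16R^2\|\tilde f_i\|^2},$$

and (3.6) gives the first bound. The second follows from (3.6), since $\|\tilde f_i\|\ge\varepsilon/4$ and $\sum c_1\tilde b_i/4\le E_0\le LR^2$. ∎

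If $M$ is chosen to exceed by at least one both $P_0$ and the second bound in (3.5), the algorithm must stop before it completes $M$ iterations. Such an $M$ is polynomial in the quantities (3.3), $1/c_1$ and $1/(1-c_2)$. Thus $O(\log M)$ correct digits, in the arithmetic and in the evaluations, suffice for the whole computation, even if the Hessian is singular at the solution.

## 4. Examples

Our first example shows that case (W) cannot be extended to any other constant value of $\phi$ in $[0,1]$, however small $c_2$ may be.

THEOREM 4. *Let $0<\phi\le1$, $0<c_1<\frac12$ and $c_1<c_2<1$. There is a constant $C$, depending only on these numbers, with the following property. For every $N\ge2$ there are an infinitely differentiable convex function of two variables and an exact run on it of $2N-1$ steps, from $x_0=0$ and with constant parameter $\phi$, such that*

(a) *$\|H_0\|$, $\|H_0^{-1}\|$, $\|\nabla^2F\|$ and the diameter of $\{F\le F(x_0)+1\}$ are at most $N^C$, and every $\|f_i\|\ge1$;*

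(b) *every step satisfies $F_+\le F-c_1b$ and $|f_+^Ts|\le c_2b$;*

(c) *$k(H_{2N-1})\ge4^N$, and a relative change of at most $4^{-N}$ in one diagonal element makes $H_{2N-1}$ singular.*

*Proof.* Put $\sigma=c_2/2$ and $\Gamma=4/\phi$, and let

$$h=(1,0)^T,\qquad p_j=(1,-j)^T,\qquad q_j=(j,1)^T,$$

so that $h^Tp_l=1$ and $q_j^Tp_l=j-l$. We begin with the model data

$$x_{2j}=p_1+\dots+p_j,\quad f_{2j}=q_j,\qquad x_{2j-1}=x_{2j}-\sigma p_j,\quad f_{2j-1}=\Gamma q_j-\sigma h. \tag{4.1}$$

The function values are $F_i=Q(x_i)$, where $Q(\xi_1,\xi_2)=\xi_2+\frac12\xi_1^2$. The steps are $s_{2j-2}=(1-\sigma)p_j$ and $s_{2j-1}=\sigma p_j$, with $a_{2j-2}=(1-\sigma)^2$ and $a_{2j-1}=\sigma^2$. Direct calculation gives

$$F_+\le F-\tfrac12b,\qquad|f_+^Ts|\le\sigma b,\qquad b\ge\sigma^2. \tag{4.2}$$

It also shows that the ratio $\kappa_i=(y_i^Ts_{i-1})^2/(a_ia_{i-1})$ equals 1 for odd $i$, and equals $(\Gamma-\sigma)^2/(1-\sigma)^2\ge\Gamma^2$ for even $i\geq 2$.

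Let $\ell_i(x)=F_i+f_i^T(x-x_i)$. For even $i$ this is the tangent plane of $Q$. For $i=2j-1$ it is the tangent plane plus $(\Gamma-1)q_j^T(x-x_i)$, and the added term is non-positive at every $x_l$ because $q_j^Tp_l=j-l$. The first co-ordinates of the points are at least $\sigma$ apart, so

$$\ell_i(x_l)\le F_l-\tfrac12\sigma^2,\qquad l\ne i. \tag{4.3}$$

We next perturb these data into an exact run. In two dimensions the equation $H_+y=s$ implies that

$$aH_+=ss^T+(\det H_+)(Jy)(Jy)^T, \tag{4.4}$$

where $J$ is rotation through a right angle. Equations (1.4) and (4.4) give

$$\det H_{i+1}\le\frac{a_i\det H_i}{\phi\,y_i^TH_iy_i}\le\frac{\det H_i}{\phi\,\kappa_i}, \tag{4.5}$$

the second inequality holding for $i\ge1$. Let $\zeta$ be a sufficiently small fixed power of $1/N$. In what follows the constants implied by $O(\cdot)$ may be fixed powers of $N$, independent of $\zeta$.

Take $H_0=\zeta(p_1p_1^T+hh^T)$, for which $H_0f_0=-\zeta p_1$. We construct the run so that, for $1\le j\le N$, the vectors $s_{2j-2}$ and $f_{2j-1}$ have their model values and

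$$\|f_{2j-2}-q_{j-1}\|\le\zeta^{1/2},\qquad\det H_{2j-1}\le4^{1-j}\zeta/\phi. \tag{4.6}$$

For $j=1$ this follows from (4.5), since $\det H_0=\zeta^2$ and $y_0^TH_0y_0\ge\zeta a_0$.

Suppose that it holds for some $j<N$. By equation (4.4),

$$a_{2j-2}H_{2j-1}f_{2j-1}=-\sigma(1-\sigma)^2p_j+O(\zeta),$$

so the step length may be chosen to give $s_{2j-1}=\sigma p_j+O(\zeta)$. Put $f_{2j}=q_j+\tau h$ with $|\tau|\le\zeta^{1/2}$. For each such $\tau$ we have $a_{2j-1}>0$ and $\kappa_{2j-1}\ge\frac12$. Thus $H_{2j}$ depends continuously on $\tau$, and $\det H_{2j}=O(\zeta)$. Equation (4.4) now gives

$$a_{2j-1}\,q_{j+1}^TH_{2j}f_{2j}=\sigma^2\tau+O(\zeta).$$

This changes sign on the permitted interval, and we choose $\tau$ to make it zero. The next search direction is then parallel to $p_{j+1}$. Since $f_{2j}^Tp_{j+1}=\tau-1<0$, the model step $s_{2j}$ can be taken with a positive step length. We give $f_{2j+1}$ its model value. Then $a_{2j}>0$ and $\kappa_{2j}\ge\frac12\Gamma^2$, and two applications of (4.5) give

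$$\det H_{2j+1}\le\frac{4}{\phi^2\Gamma^2}\det H_{2j-1}=\tfrac14\det H_{2j-1}.$$

This establishes (4.6).

All the points and gradients of the run are within $O(\zeta^{1/2})$ of the model. We retain the values $F_i$. Then (4.2) gives (b), and (4.3) holds for the new data with $\frac14\sigma^2$ in place of $\frac12\sigma^2$.

Consider the maximum of the functions $\ell_i(x)$ and $\|x\|-10N^2$. It is convex, its Lipschitz constant is at most a constant times $N$, and it equals $\ell_i$ on a ball about $x_i$ of radius a constant times $1/N$. Let $F$ be its convolution with a smooth, non-negative, radially symmetric kernel of unit mass and half that radius. Then $F$ has the prescribed values and gradients. Its Hessian, and the diameter of the level set in (a), are at most a constant times $N^2$. The second component of each $f_i$ is at least 1, so (a) holds.

By equation (4.4) both diagonal elements of $H_{2N-1}$ are at least $\frac12$. By (4.6) its determinant is at most $4^{-N-1}$ if $\zeta\le\phi/16$. These two facts give (c). ∎

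In the model of Section 3, a single rounding error can therefore make one of these matrices singular unless $u<4^{-N}$, although all the quantities (3.3) are polynomial in $N$.

Our second example shows that the function in Theorem 3 must be allowed to change. It is an instance of the well-known forward instability of conjugate gradients. Take $H_0=I$, exact line searches, and

$$F=\tfrac12\sum_{j=1}^N(\xi_j-\xi_{j+1}-1)^2+\tfrac{15}2z^2,\qquad\xi_{N+1}=0.$$

From the origin, the first $N$ gradients are the negatives of the first $N$ co-ordinate vectors (Ding *et al.*, 2026, Proposition 4.1). Now change the initial value of $z$ to $z_0=2^{-N}\sqrt N$. The iterates are those of conjugate gradients (Nazareth, 1979). Hence the gradients are orthogonal and $z_i=\pi_i(15)z_0$, where $\pi_i(0)=1$ and the zeros of $\pi_i$ are the eigenvalues of the Hessian compressed to the span of $f_0,\dots,f_{i-1}$.

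Suppose that the $z$-component of each of the first $N$ gradients were at most $(15N)^{-1/2}$ of its length. The Hessian of the sum has norm at most 4, so those zeros would lie in $(0,5]$. Then $|z_N|\ge2^Nz_0=\sqrt N$, which is impossible because $F$ decreases. An exponentially small error thus turns one of the gradients through an angle of at least $(15N)^{-1/2}$.

## 5. Discussion

The two parts of the argument have different scopes. Theorem 1 uses only the invariance (2.2). It requires no convexity, and it explains why the exponential growth in the second example does no harm: each local error is exchanged for a small change of co-ordinates, which later iterations leave as it is. Theorem 2 uses convexity and the pair of identities (2.4) and (2.5). It is here that BFGS differs from the other algorithms.

By Dixon's theorem, the differences between BFGS and DFP in Broyden's tables could not have arisen with exact arithmetic and consistently chosen exact line searches. Case (E) of Theorem 3 shows that on convex functions this equivalence survives, in the backward sense, when all the errors are polynomially small. Theorem 4 shows that line search errors of any fixed relative size can drive the DFP matrices towards singularity at an exponential rate. This agrees with Broyden's diagnosis, although his exponential fitting problems are not convex and lie outside Theorem 3.

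Several limitations should be noted. The exponents are large, and we have not tried to reduce them, so the results determine the order of the word-length and do not certify a particular calculation in double precision. We have assumed that the line search returns steps satisfying (W) or (E), and have not analysed the inner workings of any search procedure. The neighbouring function has been shown to be convex only when $F$ is uniformly convex. Finally, Theorem 4 is a worst-case result for constant $\phi$, and does not cover rules that vary $\phi$ from step to step.

## 6. Conclusions

On twice continuously differentiable convex functions with bounded level sets, the unmodified BFGS algorithm with Wolfe line searches is stable in the mixed forward and backward sense of Theorem 3. With a logarithmic number of digits its matrices remain positive definite, its iterates follow an exact run on a neighbouring function, and it retains the $O(1/m)$ rate known in exact arithmetic.

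Broyden singled out his algorithm as the only member of the class for which a matrix error decreases monotonically on quadratic functions. Theorems 2 and 4 give a counterpart for convex functions. Among the algorithms with constant $\phi\in[0,1]$ and Wolfe line searches with $c_1<\frac12$, BFGS is the only one whose condition numbers are always polynomially bounded.
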